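# k-valued Product-Free Non-Associative Lambek Grammars are Learnable from Strings Exactly up to Order 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Béchet and Foret proved that rigid and $k$-valued grammars of the non-associative Lambek calculus $NL$ cannot be learned from strings in Gold's model. Their types have order 5, and they asked what happens at lower orders.

We answer this question. Over three or more words, and for every $k$, unlearnability begins exactly at order 3 without product and exactly at order 2 with product. We also determine the exact thresholds for the associative calculus and for the two variants with empty sequences. At order 5, we show that two words already make rigid $NL$ grammars unlearnable, and that one word does not.

The positive results rest on a counting argument that applies at every order. It shows that $k$-valued $NL$ grammars become learnable once we bound the number of their subtypes that have the same value in the free quasigroup.

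## 1 Introduction

A categorial grammar consists of a lexicon alone, so it is natural to ask whether it can be inferred from the sentences it generates. In Gold's model (Gold, 1967), a learner reads an enumeration of a language and proposes a grammar after each example. A class is *learnable* if, for some computable learner, the proposals stabilize on a correct grammar for every enumeration of every language of the class.

Kanazawa (1998) proved that classical categorial grammars with at most $k$ types per word are learnable from strings. This fails for Lambek grammars (Lambek, 1958; 1961). Foret and Le Nir (2002a; 2002b) found limit points for the associative calculus $L$ and for the calculi $L_\emptyset$ and $NL_\emptyset$, which allow empty sequences. Béchet and Foret (2003) settled the case of $NL$ with three words and product-free types of order 5. They noted that product-free grammars of order 1 are learnable, and left the intermediate orders open. They later obtained learnability by bounding arities, and observed that bracketing the examples is not sufficient (Béchet and Foret, 2006). We know of no later work that narrows the gap between orders 1 and 5.

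In this paper we close the gap, with and without product, in all four calculi.

**Theorem.** *Let $\Sigma$ be a finite alphabet and let $k|\Sigma|\ge 3$ (for the starred entry, $k|\Sigma|\ge5$). The $k$-valued grammars over $\Sigma$ with types of order at most $d$ are learnable from strings if and only if $d$ is smaller than the following threshold.*

| calculus | without product | with product |
|---|---|---|
| $NL$ | **3** | **2** |
| $NL_\emptyset$ | 2 | 2 |
| $L$, $L_\emptyset$ | 2\* | 1 |

The main contribution is the first row, in both directions. The limit point of order 2 for product-free $L$ also appears to be new. We claim no novelty for the other negative entries, where we adapt ideas of Foret and Le Nir to make the proof complete.

Section 2 fixes the definitions and models. Section 3 constructs the limit points. Section 4 proves learnability below the thresholds, together with a criterion valid at all orders. Section 5 concludes.

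## 2 Background

### 2.1 Categorial Grammars

**Types.** The set $Tp$ of types is built with $/$, $\backslash$ and $\bullet$ from a countably infinite set of primitive types, which contains $S,p,q,z$. Primitive types have order 0, and

$$ord(B/A)=ord(A\backslash B)=\max(ord(B),\,ord(A)+1),\qquad ord(A\bullet B)=\max(ord(A),ord(B)).$$

We write $X^n\backslash Y$ for $X\backslash(\cdots\backslash(X\backslash Y))$, with $n$ copies of $X$. Likewise $Y/X^n$ is $((Y/X)/\cdots)/X$, and $X^n\bullet Y$ is $X\bullet(\cdots\bullet(X\bullet Y))$. For $n=0$ all three mean $Y$.

**Derivations.** In $NL$, the antecedent of a sequent is a binary tree of types. The axioms are $A\vdash A$. The rules are cut, the four rules below, and the mirror images $\backslash L$ and $\backslash R$ of the first two.

$$\frac{\Lambda\vdash A\quad \Gamma[B]\vdash C}{\Gamma[(B/A,\Lambda)]\vdash C}\,/L\qquad
\frac{(\Gamma,A)\vdash B}{\Gamma\vdash B/A}\,/R\qquad
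\frac{\Gamma[(A,B)]\vdash C}{\Gamma[A\bullet B]\vdash C}\,\bullet L\qquad
\frac{\Gamma\vdash A\quad\Delta\vdash B}{(\Gamma,\Delta)\vdash A\bullet B}\,\bullet R$$

The calculus $L$ uses non-empty sequences in place of trees. The calculi $NL_\emptyset$ and $L_\emptyset$ add an empty antecedent, which is a unit for the comma. Thus $NL$ is the weakest of the four and $L_\emptyset$ the strongest.

All four admit cut elimination and are decidable. The product is monotone for $\vdash$. The types $B/A$ and $A\backslash B$ are monotone in $B$ and antitone in $A$.

**Languages.** A grammar $G$ assigns finitely many types to each word of $\Sigma$. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if $k=1$. A non-empty string is in $\mathcal L(G)$ if some choice of types for its words derives $S$, under some bracketing in the non-associative case. For a rigid grammar we write words in place of their types in sequents.

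### 2.2 Learning, Limit Points and Elasticity

A class of languages has a *limit point* if it contains a strictly increasing infinite chain together with its union. Such a class is not learnable (see Kanazawa, 1998).

A class has *infinite elasticity* if there are objects $s_0,s_1,\dots$ and languages $K_1,K_2,\dots$ in the class such that $s_0,\dots,s_{n-1}\in K_n$ and $s_n\notin K_n$ for all $n\geq1$. Otherwise it has *finite elasticity*. We use two known facts.

* **(F1)** (Wright, 1989; Motoki et al., 1991.) An effectively enumerable class of grammars with uniformly decidable membership is learnable if its languages have finite elasticity.
* **(F2)** (Kanazawa, 1998.) Let $\mathcal K$ have finite elasticity, and let $\rho$ relate each string $w$ to finitely many objects. Then the languages $\{w\mid \exists s\in K,\ w\,\rho\, s\}$, for $K\in\mathcal K$, have finite elasticity.

### 2.3 Models

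**Free group.** Read $B/A$, $A\backslash B$ and $A\bullet B$ as $BA^{-1}$, $A^{-1}B$ and $AB$. In all four calculi, the two sides of a derivable sequent then have the same value.

**Maps on the integers.** The monotone maps $\mathbb Z\to\mathbb Z$ that are unbounded in both directions form a pregroup under composition and the pointwise order (Lambek, 1999). The adjoints are

$$f^l(y)=\min\{x\mid y\le f(x)\},\qquad f^r(y)=\max\{x\mid f(x)\le y\}.$$

They reverse composition and satisfy $f^{lr}=f^{rl}=f$. Choose a map for each primitive type, and put

$$[B/A]=[B][A]^l,\qquad [A\backslash B]=[A]^r[B],\qquad [A\bullet B]=[A][B].$$

Read the comma as composition. In all four calculi, $\Gamma\vdash C$ implies $[\Gamma]\le[C]$.

For $i=0,1$, let $\uparrow_i$ and $\downarrow_i$ round up and down to the nearest integer of parity $i$. We use the following identities.

* If $f(x)=2x+i$, then $ff^l={\uparrow_i}$, $ff^r={\downarrow_i}$ and $f^rf=\mathrm{id}$. In particular $(\uparrow_i)^r={\downarrow_i}$.
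* If $f(x)=\lfloor x/2\rfloor$, then $f^rf={\uparrow_1}$.

Put $\delta(x)=2x$ and $\alpha={\uparrow_1}{\uparrow_0}$, so that $\alpha^r={\downarrow_0}{\downarrow_1}$. For even $x$, $j\ge1$ and $n\ge0$,

$$\alpha^j(x)=x+2j-1,\qquad (\alpha^r)^n(x)=x-2n. \tag{1}$$

**Sets of strings or trees.** Interpret primitive types as sets of strings, and put

$$[B/A]=\{u\mid \forall v\in[A],\ uv\in[B]\},$$

and symmetrically for $\backslash$. If each word of a rigid product-free grammar belongs to the value of its type, then every string generated in $L_\emptyset$ belongs to $[S]$. The same holds for $NL_\emptyset$ with binary trees in place of strings, the empty tree being the unit.

**Free quasigroup.** The rewrite rules

$$(X/Y)\bullet Y\to X,\qquad (X\bullet Y)/Y\to X,\qquad Y/(X\backslash Y)\to X$$

and their mirror images are terminating and confluent, and their normal forms make up the free quasigroup (Evans, 1951). Write $\nu(A)$ for the normal form of $A$, and extend $\nu$ to trees by reading the comma as $\bullet$. A quasigroup ordered by equality satisfies the residuation laws, so $\Gamma\vdash_{NL}C$ implies $\nu(\Gamma)=\nu(C)$. Foret (2003) used this model to study joins of $NL$ types.

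## 3 Limit Point Constructions

### 3.1 Method overview and remarks

We keep the languages and the limit grammar of Béchet and Foret (2003). We also keep their idea of giving $a$ a type $A/p$, where $p\vdash A$ but $A\nvdash p$. Such a type resembles the modifier $p/p$ but cannot be iterated.

* Without product, $b$ has $n$ arguments of type $A/p$, and $c$ discharges the unused ones by hypotheses. Béchet and Foret use hypotheses $A/A$, of order 3. Hypotheses $p/p$ suffice if the type of $b$ ends in $p$, and this saves two orders.
* With product we exchange the roles. The word $c$ asks for exactly $n$ modifiers. The word $b$ carries $n$ spare modifiers and can cancel those that are not needed. The raised type can now have order 1, and no hypothesis is complex.

### 3.2 Definitions and Main Results

**Definition 1.** Let $I=p/p$, $A=q/(p\backslash q)$ and $A'=q\backslash(q\bullet p)$. Let $B_0=p$ and $B_{n+1}=(B_n\bullet(p\backslash q))\bullet(q\backslash p)$. We define the following rigid grammars.

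| | $a$ | $b$ | $c$ | order |
|---|---|---|---|---|
| $G_n$ | $A/p$ | $(A/p)^n\backslash p$ | $(I^n\backslash p)\backslash S$ | $\le3$ |
| $G'_n$ | $A'/p$ | $I^n\bullet p$ | $((A'/p)^n\bullet p)\backslash S$ | $\le2$ |
| $G''_n$ | $(q/q)\bullet I$ | $B_n$ | $p\backslash S$ | $1$ |
| $G_*$ | $I$ | $p$ | $p\backslash S$ | $1$ |

**Proposition 1 (languages).** *In each of the four calculi,*

$$\mathcal L(G_n)=\mathcal L(G'_n)=\{a^jbc\mid 0\le j\le n\},\qquad \mathcal L(G_*)=\{a^jbc\mid j\ge0\}.$$

*In $L$ and $L_\emptyset$, moreover, $\mathcal L(G''_n)=\mathcal L(G_n)$.*

**Proposition 2 (non-learnability).** *If $k|\Sigma|\ge3$, the following classes of $k$-valued grammars over $\Sigma$ have a limit point:*

* *product-free $NL$ grammars of order at most 3;*
* *$NL$ grammars of order at most 2;*
* *$L$ grammars, or $L_\emptyset$ grammars, of order at most 1.*

*Proof.* Proposition 1 gives rigid limit points over $\{a,b,c\}$. Choose a map $\varphi:\{a,b,c\}\to\Sigma$ whose fibres have at most $k$ elements, and give each word the types of its preimages. This turns a rigid grammar $G$ into a $k$-valued grammar for $\varphi(\mathcal L(G))$. The strings $a^jbc$ have distinct lengths, so the chain remains strict. ∎

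We call this last step *merging words*. It applies in the same way to all the limit points below.

### 3.3 Details of proof for Proposition 1

Let $t_0=b$ and $t_{j+1}=(a,t_j)$.

**Lemma 1.** *Each grammar generates the strings listed in Proposition 1.*

*Proof.* For $G_*$ we have $t_j\vdash_{NL}p$ for all $j$. For the other grammars let $j\le n$. It suffices to derive from $t_j$ the argument that $c$ expects.

*Case $G_n$.* From $p\vdash A$ we get $I\vdash A/p$, and hence $(A/p)^m\backslash p\vdash I^m\backslash p$. From $p\vdash I\backslash p$ we get $I^m\backslash p\vdash I^{m+1}\backslash p$. Thus, in $NL$,

$$t_j\vdash (A/p)^{n-j}\backslash p\vdash I^{n-j}\backslash p\vdash I^n\backslash p .$$

*Case $G'_n$.* From $p\vdash A'$ we get $I\vdash A'/p$. Since $I\bullet p\vdash p$,

$$b\vdash I^{n-j}\bullet p\vdash(A'/p)^{n-j}\bullet p .$$

Then $j$ uses of $\bullet R$ give $t_j\vdash_{NL}(A'/p)^n\bullet p$.

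*Case $G''_n$.* Unfold the products in $L$. Then $b$ becomes $p$ followed by $n$ blocks $p\backslash q,\ q\backslash p$. The derivable sequent

$$q/q,\ I,\ p,\ p\backslash q,\ q\backslash p\vdash p$$

removes one $a$ together with one block. The remaining blocks are removed by $p,\ p\backslash q,\ q\backslash p\vdash p$. ∎

The converse uses only models common to all four calculi. Its first step follows Béchet and Foret (2003).

**Lemma 2.** *Every string generated by a grammar of Definition 1 has the form $a^jbc$.*

*Proof.* In the free group, the words $a,b,c$ have values $1$, $p$, $p^{-1}S$. The exponent sums of $S$ and $p$ show that a generated string has exactly one $c$ and one $b$. Since $p^{-1}Sp\neq S$, it has the form $w=a^jba^{j'}ca^{j''}$.

Now take $[p]=[S]=\delta$ and $[q]=\mathrm{id}$. Then $[A]=[A']=\delta$. Using ${\uparrow_0}\delta={\downarrow_0}\delta=\delta$, we find in every grammar

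$$[a]={\uparrow_0},\qquad [b]=\delta,\qquad [c]=\delta^r\delta=\mathrm{id}.$$

If $j'+j''>0$, then $[w](1)=4>2=[S](1)$, which is impossible. ∎

**Lemma 3.** *If $G_n$, $G'_n$ or $G''_n$ generates $a^jbc$, then $j\le n$.*

*Proof.* Keep $[p]=[S]=\delta$. For $G_n$ and $G''_n$ take $[q](x)=2x+1$. Then

$$[a]=[q][q]^l\delta\delta^l=\alpha,\qquad [b]=(\alpha^r)^n\delta,\qquad [c]=\mathrm{id}.$$

For $G'_n$ take $[q](x)=\lfloor x/2\rfloor$. Then

$$[a]=[q]^r[q]\delta\delta^l=\alpha,\qquad [b]=\delta,\qquad [c]=\delta^r(\alpha^r)^n\delta .$$

In each case (1) gives $[bc](0)=-2n$. For $j\geq1$ it follows that $[a^jbc](0)=2j-1-2n$. This is at most $[S](0)=0$ only if $j\le n$. ∎

### 3.4 Order 2 without product in the other systems

**Proposition 3.** *Product-free $k$-valued grammars of order at most 2 have a limit point in $NL_\emptyset$ if $k|\Sigma|\ge3$, and in $L$ and $L_\emptyset$ if $k|\Sigma|\ge5$.*

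By merging words, it suffices to construct rigid grammars.

*Proof for $NL_\emptyset$.* As in Foret and Le Nir (2002b), the empty sequence fills the unused arguments. Take

$$a\mapsto I,\qquad b\mapsto I^n\backslash q,\qquad c\mapsto q\backslash S .$$

Since $\vdash I$, we have $t_j\vdash I^{n-j}\backslash q\vdash q$ for $j\le n$.

Conversely, take a new letter $x$ and interpret types as sets of trees:

$$[p]=\{x,(a,x),(a,(a,x)),\dots\},\qquad [q]=\{t_j\mid j\le n\},\qquad [S]=\{(t_j,c)\mid j\le n\}.$$

Then $[I]$ consists of $a$ and the empty tree, so each word belongs to the value of its type. The language is therefore $\{a^jbc\mid j\le n\}$, and $G_*$ generates the limit.

*Proof for $L$ and $L_\emptyset$.* Here primitive hypotheses serve as a counter. Consider the following grammars.

| | $c$ | $a$ | $e$ | $f$ | $b$ |
|---|---|---|---|---|---|
| $H_n$ | $S/(p/q^n)$ | $(p/q)/p$ | $p/z$ | $z/(z/q)$ | $z/q^n$ |
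| $H_*$ | $(S/z)/p$ | $(p/q)/p$ | $p$ | $q$ | $z$ |

Let $w_j=ca^jef^jb$. We claim that $\mathcal L(H_n)=\{w_j\mid j\le n\}$ and $\mathcal L(H_*)=\{w_j\mid j\geq 0\}$.

In $H_n$ we have $b\,q^n\vdash_L z$. By $/R$ and induction, $f^jb\,q^{n-j}\vdash z$ for $j\le n$. Hence $ef^jb\,q^{n-j}\vdash p$, and then $a^jef^jb\,q^n\vdash p$. After $n$ uses of $/R$ we obtain $w_j\vdash_L S$.

Conversely, interpret types as sets of strings:

$$[q]=\{x\},\qquad [z]=\{f^jbx^{n-j}\mid j\le n\},$$
$$[p]=\{a^ie\,u\,x^i\mid i\ge0,\ u\in[z]\},\qquad [S]=\{cv\mid vx^n\in[p]\}.$$

Each word belongs to the value of its type. If $cv\in[S]$ contains no $x$, then $vx^n=a^ief^jbx^{n-j+i}$ forces $i=j\le n$.

In $H_*$, each $w_j$ is derived by applications alone. For the converse take $[q]=\{f\}$, $[z]=\{b\}$, $[p]=\{a^jef^j\mid j\ge0\}$ and $[S]=\{w_j\mid j\ge0\}$. ∎

### 3.5 Two words

**Proposition 4.** *Over a non-empty alphabet $\Sigma$, the $k$-valued $NL$ grammars are unlearnable from strings if and only if $k|\Sigma|\ge2$. Product-free types of order at most 5 suffice.*

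*Proof.* Suppose there is one word, with one type $T$. In the free group, $T^m=S$ with $m\geq1$ forces $m=1$. So there are only two languages, and the class is learnable.

For the converse we let $a$ also play the part of $c$. Put $M=S/S$, $J=(q/(S\backslash q))/S$ and $X=S/(J\backslash S)$, so that $M\vdash J\vdash X$. Define

$$F_n=\{a\mapsto S/(J\backslash(M^n\backslash S)),\ \ b\mapsto X^{n+1}\backslash S\},\qquad F_*=\{a\mapsto S/(M\backslash S),\ \ b\mapsto M\backslash S\}.$$

We show that $\mathcal L(F_n)=\{a^jb\mid1\le j\le n+1\}$ and $\mathcal L(F_*)=\{a^jb\mid j\ge1\}$. Merging words then completes the proof.

Since $S\vdash M\backslash S$, the grammar $F_*$ generates every $t_j$ with $j\ge1$. Since $S\vdash M^n\backslash S$, in $F_n$ we have $a\vdash X$. For $0\le i\le n$ this gives

$$t_i\vdash X^{n+1-i}\backslash S\vdash J\backslash(M^{n-i}\backslash S)\vdash J\backslash(M^n\backslash S),$$

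and so $t_{i+1}\vdash S$.

Conversely, in both grammars the free group shows that a generated string has the form $a^jba^{j'}$. With $[S]=\delta$ and $[q]=\mathrm{id}$ we get $[a]={\uparrow_0}$ and $[b]=\delta$, so $j'=0$ as in Lemma 2. No cut-free $NL$ derivation ends in $b\vdash S$, so $j\ge1$.

Finally, in $F_n$ take $[q](x)=2x+1$. Then $[J]=\alpha$ and $[a]=[X]={\uparrow_0}\alpha$. On even integers this map adds 2, and its right adjoint subtracts 2. Thus $[a^jb](0)=2j-2(n+1)$, which forces $j\le n+1$. ∎

## 4 Learnable Subclasses

### 4.1 Method overview and remarks

For types $X$ and $Y$, define

$$X*Y=\begin{cases}Z&\text{if } X=Z/Y\text{ or }Y=X\backslash Z,\\ X\bullet Y&\text{otherwise.}\end{cases}$$

The two conditions in the first line exclude each other, by comparison of lengths. In all cases $(X,Y)\vdash_{NL}X*Y$.

Below the thresholds, we show that a tree derives $S$ exactly when it evaluates to $S$ under $*$. Finite parts of the multiplication table of $*$ have few entries, and this yields finite elasticity. The argument extends Kanazawa's theorem on classical grammars, since it allows pairs and a bounded amount of further information at each node.

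### 4.2 Definitions and Main Results

Call a set $R$ of types *closed* if $B\in R$ whenever one of $B/A$, $A\backslash B$, $A\bullet B$, $B\bullet A$ is in $R$.

**Definition 2.** Let $R(G)$ be the least closed set that contains $S$, the types assigned by $G$, and those of their subtypes that are products. The *multiplicity* of $G$ is the largest number of members of $R(G)$ with the same normal form $\nu$.

**Proposition 5 (learnability).** *For all $k,\mu\ge1$ and every finite $\Sigma$, the following classes of $k$-valued grammars have finite elasticity and are learnable from strings:*

1. *product-free $NL$ grammars of order at most 2;*
2. *$NL$ grammars, or $NL_\emptyset$ grammars, of order at most 1;*
3. *$NL$ grammars of multiplicity at most $\mu$, with product and of any order.*

Let $T(\Sigma)$ be the set of non-empty binary trees with leaves in $\Sigma$. A *congruence* on $T(\Sigma)$ is an equivalence relation compatible with pairing.

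**Definition 3.** A set $K\subseteq T(\Sigma)$ has *width at most $r$* if there are a map $h:T(\Sigma)\to Tp$ and a congruence $\approx$ such that:

* $h((u,v))=h(u)*h(v)$ for all $u,v$;
* $h(s)=S$ for all $s\in K$;
* $K$ is a union of classes of $\approx$;
* each set $h^{-1}(X)$ meets at most $r$ classes of $\approx$.

**Proposition 6.** *For fixed $r$ and finite $\Sigma$, the sets of width at most $r$ have finite elasticity.*

### 4.3 Details of proof for Proposition 6

**Lemma 4.** *For finite $W\subseteq Tp$, at most $|W|$ pairs $(X,Y)\in W^2$ satisfy $X*Y\in W$.*

*Proof.* Let $Z=X*Y$. Send the pair to the longest of $X,Y,Z$, which lies in $W$. This type is $Z/Y$, $X\backslash Z$ or $X\bullet Y$, and in each case it determines $(X,Y)$. So the map is injective. ∎

*Proof of Proposition 6.* Suppose that trees $s_i$ and sets $K_n$ witness infinite elasticity. Let $h_n$ and $\approx_n$ be given for $K_n$ by Definition 3.

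*Step 1: a limit congruence.* There are countably many pairs of trees. By a diagonal argument, there is an infinite set $P$ of indices along which each statement $h_n(u)=h_n(v)$ has an eventually constant truth value. Write $u\equiv v$ if it is eventually true, and write $\bar u$ for the class of $u$.

The relation $\equiv$ is a congruence. On any finite set of trees, it agrees with the kernel of $h_n$ for all large $n\in P$. Also $s_i\equiv s_0$ for all $i$, because $h_n(s_i)=S$ for $n>i$.

*Step 2: its table is finite.* The *entry* of a letter is the letter itself, and the entry of a tree $(u,v)$ is the pair $(\bar u,\bar v)$. The entry of a tree determines its class. Let $U_m$ be the set of subtrees of $s_0,\dots,s_m$. Let $V_m$ be the set of their classes and $E_m$ the set of their entries. Lemma 4, applied to $h_n(U_m)$ for a large $n\in P$, gives the upper bound in

$$0\le |E_m|-|V_m|\le|\Sigma|. \tag{2}$$

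If $E_{m+1}=E_m$, then $V_{m+1}=V_m$. Suppose instead that $s_{m+1}$ brings new entries. Every new class is determined by a new entry. In addition, some new entry determines an old class. To see this, take a subtree of $s_{m+1}$ with a new entry, as close to the root as possible.

* If it is $s_{m+1}$ itself, its class is $\bar s_0\in V_m$.
* Otherwise the entry of its parent is in $E_m$, so its class is again in $V_m$.

Hence $|E_m|-|V_m|$ increases strictly whenever $E_m$ grows. By (2), the sequence $E_m$ is constant from some index on. Fix such an index $m$.

*Step 3: back to the sets $K_n$.* Let $U=\bigcup_iU_i$. Take any $n\in P$ so large that the kernel of $h_n$ agrees with $\equiv$ on $U_m$. We claim that for every $u\in U$ there is $u'\in U_m$ with $u\equiv u'$ and $h_n(u)=h_n(u')$.

A letter of $U$ is already in $U_m$. Let $u=(v,w)$, and let $v',w'$ be given by induction. The entry of $u$ is in $E_m$, so there is $(v'',w'')\in U_m$ with $v''\equiv v$ and $w''\equiv w$. The trees $v'$ and $v''$ are equivalent and lie in $U_m$, so $h_n(v'')=h_n(v')=h_n(v)$. Likewise $h_n(w'')=h_n(w)$. Thus $u'=(v'',w'')$ proves the claim.

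It follows that $U$ meets at most $r|V_m|$ classes of $\approx_n$. Number these classes and record:

* the class of each letter of $U$;
* the class of $(u,v)$ as a function of those of $u$ and $v$, for $(u,v)\in U$;
* which of the classes lie in $K_n$.

Since $U$ is closed under subtrees, this record determines $K_n\cap U$. There are finitely many possible records, so $K_n\cap U=K_{n'}\cap U$ for some $n<n'$. But $s_n$ belongs to $K_{n'}\cap U$ and not to $K_n$, a contradiction. ∎

### 4.4 Details of proof for Proposition 5

Define $N$ on types and on trees of types. It fixes primitive types, and

$$N(B/A)=N(B)/A,\qquad N(A\backslash B)=A\backslash N(B),$$
$$N(A\bullet B)=N(A)*N(B),\qquad N((\Gamma,\Delta))=N(\Gamma)*N(\Delta).$$

Note that $N$ fixes all product-free types and all types of order 0.

**Lemma 5.** *Assume one of the following:*

*(i) all types are product-free, those of $\Gamma$ have order at most 2, and $C$ has order at most 1;*

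*(ii) the types of $\Gamma$ have order at most 1, and $C$ has order 0.*

*Then $\Gamma\vdash_{NL}C$ if and only if $N(\Gamma)=C$. Under (ii) the same holds for $NL_\emptyset$.*

*Proof.* Monotonicity and $(X,Y)\vdash X*Y$ give $\Gamma\vdash N(\Gamma)$. This proves one direction.

For the other we use induction on a cut-free derivation. Both assumptions pass from conclusions to premises.

* For an axiom, $N(C)=C$.
* For $/L$, induction gives $N(\Lambda)=A$. Hence $N((B/A,\Lambda))=N(B)$, and the second premise gives the result. The rule $\backslash L$ is symmetric.
* The rule $\bullet L$ does not change the value of $N$.
* The rule $/R$ occurs only under (i), with $C=B/A$ and $A$ primitive. Induction gives $N(\Gamma)*A=B$. Since $A$ is primitive and $B$ is not a product, $N(\Gamma)=B/A$. The rule $\backslash R$ is symmetric.
* The rule $\bullet R$ occurs only under (ii), and $A*B=A\bullet B$ for types of order 0.

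Under (ii), a cut-free $NL_\emptyset$ derivation uses neither $/R$ nor $\backslash R$. It therefore contains no empty antecedent and is an $NL$ derivation. ∎

For the third class we need a refinement of Jäger's (2004) interpolation lemma. It is proved in Appendix A.

**Auxiliary Lemma.** *Let $\Gamma[\Delta]\vdash_{NL}C$. Let $R$ be a closed set containing the leaves of $\Delta$ and every product that is a subtype in this sequent. Then $\Delta\vdash D$ and $\Gamma[D]\vdash C$ for some $D\in R$.*

**Lemma 6.** *Let $G$ assign exactly one type to each word, and let $K=\{s\in T(\Sigma)\mid s\vdash S\}$. Then $K$ has width at most 1 in cases 1 and 2 of Proposition 5, and at most $2^\mu$ in case 3.*

*Proof.* In cases 1 and 2, take $h=N$ and let $\approx$ be its kernel. By Lemma 5, $K=h^{-1}(S)$.

In case 3, take $h=\nu$. The rewrite rules give $\nu((u,v))=\nu(u)*\nu(v)$, and soundness gives $\nu(s)=S$ for $s\in K$. Put

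$$\pi(u)=\{D\in R(G)\mid u\vdash D\},$$

and let $u\approx u'$ mean $\pi(u)=\pi(u')$.

This is a congruence. Indeed, let $u\approx u'$ and $C\in\pi((u,v))$. The Auxiliary Lemma gives $D\in\pi(u)=\pi(u')$ with $(D,v)\vdash C$. By cut, $(u',v)\vdash C$. The right component is treated in the same way.

Since $S\in R(G)$, the set $K$ is a union of classes. Finally, if $\nu(u)=X$, then every member of $\pi(u)$ has normal form $X$. This leaves at most $2^\mu$ possibilities for $\pi(u)$. ∎

*Proof of Proposition 5.* Given a $k$-valued grammar $G$, define a rigid grammar over $\Sigma\times\{1,\dots,k\}$. The letter $(a,i)$ receives the $i$-th type of $a$ if there is one, and a fresh primitive type otherwise. By the free group model, letters of the second kind occur in no generated tree. The bounds on order and multiplicity are preserved.

By Lemma 6 and Proposition 6, the tree languages of these rigid grammars have finite elasticity. Relate each string $w$ to the finitely many trees whose sequence of leaves projects to $w$. Then (F2) gives finite elasticity of the languages $\mathcal L(G)$, and (F1) gives a learner. ∎

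### 4.5 Proof of the Theorem

Propositions 2 and 3 give a limit point at each threshold, and hence at every higher order. Proposition 5 covers all lower orders for $NL$ and $NL_\emptyset$.

In $L$ and $L_\emptyset$, a cut-free derivation of $S$ from product-free types of order at most 1 uses only $/L$ and $\backslash L$. It can therefore be bracketed into an $NL$ derivation, so the language is the same as in $NL$ and Proposition 5 applies. This is the case already noted by Béchet and Foret (2003).

At order 0, types are products of primitive types, and the free group shows that only strings of length one are generated. There are then finitely many languages, and (F1) applies. ∎

## 5 Conclusion and Remarks

**Type order.** The question left open by Béchet and Foret (2003) is settled. Without product, $k$-valued $NL$ grammars are learnable at order 2 and unlearnable at orders 3 and 4. With product, they are learnable at order 1 and unlearnable from order 2 on.

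**Bracketed examples.** Both $NL$ thresholds are unchanged if the learner receives trees. For the positive half, apply (F2) to bracketed strings.

For the negative half, note that in $G_n$, $G'_n$ and $G_*$ the words $a,b,c$ have normal forms $p/p$, $p$ and $p\backslash S$. None of these takes a product as argument, so a product created by $*$ persists up to the root. Every inner node of a generated tree is therefore evaluated as $(p/p)*p$ or $p*(p\backslash S)$. Hence the only generated trees are of the form $(t_j,c)$, and the limit points remain.

**Other restrictions on types.** Béchet and Foret also asked for restrictions better suited to learning than order. Multiplicity is one. A product-free grammar whose types take at most $t$ arguments has multiplicity at most $k|\Sigma|(t+1)+1$. Bounded multiplicity is more general: the grammars $\{a\mapsto p,\ b\mapsto S/p^n\}$ all have multiplicity 1. Proposition 5 also shows that every limit point for $k$-valued $NL$ grammars needs unboundedly many subtypes with a common quasigroup value, such as the types $(A/p)^m\backslash p$ in $G_n$.

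**Very small lexicons.** We have not determined the thresholds when $k|\Sigma|=2$, where Proposition 4 gives an upper bound of 5 for $NL$. Nor have we determined the threshold for product-free $L$ when $k|\Sigma|$ is 3 or 4.

## Appendix A. Proof of the Auxiliary Lemma

We use induction on a cut-free derivation of $\Gamma[\Delta]\vdash C$. By the subformula property, the assumption on products passes to the premises.

If $\Delta$ is a leaf, take $D=\Delta$. This covers the axioms. Otherwise consider the last rule.

* **The rule is $\bullet R$ and $\Delta$ is the whole antecedent.** Then $C$ is a product, so $C\in R$. Take $D=C$.

* **The rule is a left rule and $\Delta$ contains the subtree $\Pi$ that it creates.** Here $\Pi$ is $(B/A,\Lambda)$, $(\Lambda,A\backslash B)$ or $A\bullet B$, and $\Delta=\Pi$ is allowed. The premise with succedent $C$ is $\Gamma[\Delta']\vdash C$, where $\Delta'$ comes from $\Delta$ by replacing $\Pi$ with $B$, $B$ or $(A,B)$ respectively. Since $R$ is closed, the leaves of $\Delta'$ are in $R$. Induction gives $D\in R$ with $\Delta'\vdash D$ and $\Gamma[D]\vdash C$. Applying the same left rule to $\Delta'\vdash D$ gives $\Delta\vdash D$.

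* **All other cases.** Since $\Delta$ is not a leaf, it occurs unchanged in one premise. (For a left rule, it is disjoint from $\Pi$ or lies within $\Lambda$.) Induction on that premise gives $D\in R$ such that $\Delta\vdash D$ and the premise remains derivable with $D$ in place of $\Delta$. Applying the last rule again gives $\Gamma[D]\vdash C$. ∎
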